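\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily Iterating General Resolvents in Hilbert Space:\\
Exact Exponents for Convex Minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
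\maketitle

\begin{abstract}\noindent
For a convex function with a minimizer, the proximal point algorithm and its
Bregman variant approach the optimal value at the rate $O(1/n)$. Bauschke,
Wang, and Yao introduced resolvents whose kernel need not be a gradient, such
as a rotator, and they asked for a convergence theory of the iterates.

We determine the worst-case exponent of the function values in Hilbert space,
for unit step sizes and for Lipschitz, strongly monotone kernels of angle at
most $\theta\in\left]0,\pi/2\right[$. If the kernels are nonexpansive and may
change from step to step, then the rate is $O(n^{-\cos\theta})$, and this order
is attained. For a fixed linear kernel, the exponent is the value $\rho_\theta$
of an extremal problem for measures on the real line: every smaller exponent is
valid, and the rotator has an orbit whose error is of order $n^{-\rho_\theta}$.
We show that $\cos\theta<\rho_\theta\leq(1+\frac12\tan^2\theta)^{-1/2}$.
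\end{abstract}

\section{Introduction}

In this paper, $X$ is a real Hilbert space with inner product
$\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$, and
$g\colon X\to\left]-\infty,+\infty\right]$ is a proper, lower semicontinuous,
convex function that attains its infimum at a point $z$. A \emph{kernel} is a
Lipschitz continuous and strongly monotone operator $F\colon X\to X$.

Bauschke, Wang, and Yao \cite{BWY} associated with a monotone operator $A$ its
\emph{$F$-resolvent} $(A+F)^{-1}F$. Their framework admits kernels that are not
gradients. The model is the \emph{rotator} $R_\theta$, which is multiplication
by $e^{i\theta}$ on a complex Hilbert space, viewed as a real one. In
\cite[Remark~9.9]{BWY} they asked for a convergence theory of resolvent
iterations, and they named the obstacle: nothing is available to play the role
of the Bregman distance.

No such theory can cover all maximal monotone operators. Indeed,
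$A=(\cos\theta)\Id-R_\theta$ is skew, and its $R_\theta$-resolvent is the
expansion $R_\theta/\cos\theta$. We therefore consider minimization. Given
kernels $F_n$, step sizes $\lambda_n>0$, and $x_0\in X$, define the
\emph{orbit} $(x_n)$, the elapsed time, and the error by
\begin{equation}\label{e:iter}
x_n=(\lambda_n\partial g+F_n)^{-1}F_nx_{n-1},\qquad
t_n=\sum_{k=1}^n\lambda_k,\qquad \Delta_n=g(x_n)-g(z).
\end{equation}

G\"uler \cite{Guler} proved that $\Delta_n=O(1/t_n)$ when $F_n=\Id$, and Chen
and Teboulle \cite{CT} did so for the gradient of a fixed Bregman function.
Variable symmetric kernels are usually handled through a summability condition
on their changes \cite{CV}. For general kernels, B\`ui and Combettes \cite{BC}
and Giselsson \cite{Gis} obtain convergence by following each resolvent step
with a projection, in the spirit of Solodov and Svaiter \cite{SS}; see
\cite{MR} for a recent inexact version. Vyas and Bullins \cite{VB} replace the
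Bregman distance by line integrals of a monotone operator. Finally, the
standard analysis of descent methods (as in \cite{BT}) yields $O(1/n)$ when the
initial level set is bounded, with a constant that depends on its radius. To
our knowledge, the exact worst-case rate of the uncorrected iteration
\eqref{e:iter} has not been determined without such a hypothesis.

\emph{Our goal is to find the exact exponent with which \eqref{e:iter}
minimizes $g$.} Let the kernels have angle at most
$\theta\in\left]0,\pi/2\right[$ (Definition~\ref{d:angle}) and, for the moment,
let $\lambda_n\equiv1$. The answer depends on whether the kernel may vary.
\begin{enumerate}
\item For nonexpansive kernels, possibly nonlinear and varying with $n$, there
is a potential function, namely
$\|x-z\|^{2\cos\theta}(g(x)-g(z))^{1-\cos\theta}$. It gives
$\Delta_n=O(n^{-\cos\theta})$, and this order is attained
(Theorems~\ref{t:upper} and \ref{t:sharp}).
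\item For a fixed linear kernel, $\Delta_n=O(n^{-r})$ whenever $r<\rho_\theta$,
where $\rho_\theta$ is the value of the extremal problem of
Section~\ref{s:ext}. The rotator on $\ell^2(\CC)$ has an orbit with $\Delta_n$
of exact order $n^{-\rho_\theta}$ (Theorem~\ref{t:main}). Moreover,
\begin{equation}\label{e:bounds}
\cos\theta=\frac1{\sqrt{1+\tan^2\theta}}<\rho_\theta\leq
\frac1{\sqrt{1+\frac12\tan^2\theta}}.
\end{equation}
\item A fixed nonlinear kernel that is nonexpansive and
$(\cos\theta)$-strongly monotone also has an exponent strictly larger than
$\cos\theta$ (Theorem~\ref{t:nonlin}).
\end{enumerate}
We have no closed form for $\rho_\theta$, and we do not determine the best
exponent in (iii).

Several of our tools have precedents. Products of an error and a norm serve as
potentials in the analysis of greedy approximation by DeVore and Temlyakov
\cite{DT} and of AdaBoost by Mukherjee, Rudin, and Schapire \cite{MRS}.
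Building worst cases by convex interpolation is standard in performance
estimation \cite{THG}. The passage to frequencies is akin to \cite{LRP}, but it
takes place here in logarithmic time. The weights of Section~\ref{s:avg} adapt
a device of Patterson \cite{Pat}.

Section~\ref{s:ker} collects basic properties of orbits. Varying kernels are
treated in Sections~\ref{s:up} and \ref{s:low}. Section~\ref{s:ext} introduces
$\rho_\theta$. In Section~\ref{s:rot} we turn a feasible measure into a slow
orbit, and in Sections~\ref{s:avg} and \ref{s:fix} we turn a slow orbit into a
feasible measure. Examples and open questions appear in Section~\ref{s:ex}.

\section{Kernels and their orbits}\label{s:ker}

For the rest of the paper, we fix
\begin{equation}
\boxed{\;\theta\in\left]0,\pi/2\right[,\qquad c=\cos\theta,\qquad
\tau=\tan\theta.\;}
\end{equation}

\begin{fact}[Bauschke-Wang-Yao]\emph{(See \cite[Proposition~4.2]{BWY}.)}
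If $F\colon X\to X$ is maximal monotone, strictly monotone, 3*-monotone, and
surjective, then the $F$-resolvent of every maximal monotone operator is
single-valued and has full domain.
\end{fact}

Every kernel has these four properties, so \eqref{e:iter} is well defined. Set
$u_n=(F_nx_{n-1}-F_nx_n)/\lambda_n$. Then $u_n\in\partial g(x_n)$ and hence,
for $n\geq1$ and $m\geq0$,
\begin{equation}\label{e:cvx}
\Delta_m\geq\Delta_n+\scal{x_m-x_n}{u_n}
\qquad\text{and}\qquad
0\leq\Delta_n\leq\scal{x_n-z}{u_n}.
\end{equation}
In particular, $(\Delta_n)$ is nonincreasing. The following converse is well
known.

\begin{lemma}[interpolation]\label{l:interp}
Suppose that a sequence $(x_n,u_n,\Delta_n)_{n\geq1}$ in $X\times X\times\RR$
satisfies \eqref{e:cvx} with $z=0$ for all $m,n\geq1$, and that $(u_n)$ is
bounded. Then there is a Lipschitz convex function $g$ with $g(0)=\min g=0$
such that $g(x_n)=\Delta_n$ and $u_n\in\partial g(x_n)$ for every $n\geq1$.
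\end{lemma}
\begin{proof}
Take $g(x)=\max\big\{0,\sup_{n\geq1}(\Delta_n+\scal{x-x_n}{u_n})\big\}$.
\end{proof}

\begin{definition}\label{d:angle}
A kernel $F$ has \emph{angle at most $\theta$} if
\begin{equation}
(\forall x\in X)(\forall y\in X)\quad
\scal{x-y}{Fx-Fy}\geq c\,\|x-y\|\,\|Fx-Fy\|.
\end{equation}
A linear kernel $F$ is \emph{$\theta$-sectorial} if
\begin{equation}\label{e:sect}
(\forall x\in X)(\forall y\in X)\quad
|\scal{x}{Fy}-\scal{y}{Fx}|\leq2\tau\sqrt{\scal{x}{Fx}\scal{y}{Fy}}.
\end{equation}
\end{definition}

A nonexpansive $c$-strongly monotone kernel, such as $R_\theta$, has angle at
most $\theta$.

\begin{lemma}\label{l:sect}
A linear kernel of angle at most $\theta$ is $\theta$-sectorial.
\end{lemma}
\begin{proof}
We may assume that $x$ and $y$ span a plane. Choose an orthonormal basis
$e_1,e_2$ of this plane that diagonalizes the quadratic form
$h\mapsto\scal{h}{Fh}$, with eigenvalues $0<s_1\leq s_2$. Set
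$k=\scal{e_2}{Fe_1}=-\scal{e_1}{Fe_2}$. Since
$s_1\geq c\|Fe_1\|\geq c\sqrt{s_1^2+k^2}$, we have
$|k|\leq\tau s_1\leq\tau\sqrt{s_1s_2}$. In coordinates, the left side of
\eqref{e:sect} is $2|k|\,|x_1y_2-x_2y_1|$. Now apply Cauchy-Schwarz.
\end{proof}

\begin{lemma}[direct sums]\label{l:sum}
For each $i\geq1$, let $(x_n^i)$ be an orbit in $X^i$, with errors
$\Delta_n^i$, for a fixed kernel $F^i$ and a function $g^i$ with minimizer
$z^i$. Assume that the step sizes, the Lipschitz constant, and the strong
monotonicity constant do not depend on $i$. Let $\alpha_i>0$ satisfy
$\sum_i\alpha_i^2\|x_0^i-z^i\|^2<+\infty$. Then
$x_n=(\alpha_i(x_n^i-z^i))_i$ is an orbit in $\bigoplus_iX^i$ for a fixed kernel
with the same constants, and $\Delta_n=\sum_i\alpha_i^2\Delta_n^i$. If every
$F^i$ is linear, then this kernel is $\bigoplus_iF^i$.
\end{lemma}
\begin{proof}
Set $(Fy)_i=\alpha_i\big(F^i(z^i+y_i/\alpha_i)-F^iz^i\big)$ and
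$g(y)=\sum_i\alpha_i^2\big(g^i(z^i+y_i/\alpha_i)-g^i(z^i)\big)$. Each component
of a subgradient of $g$ is a subgradient of the corresponding summand. Since
resolvents are single-valued, the orbit that starts at $x_0$ has the stated
components.
\end{proof}

\section{The exponent $\cos\theta$ is valid \ldots}\label{s:up}

The potential function comes from an inequality for three vectors.

\begin{lemma}\label{l:three}
Let $x,y,u\in X$ satisfy $\scal{x-y}{u}\geq c\|x-y\|\|u\|$ and $\scal{y}{u}>0$.
Then
\begin{equation}
\|y\|^{2c}\scal{y}{u}^{1-c}\leq\|x\|^{2c}\scal{x}{u}^{1-c}.
\end{equation}
\end{lemma}
\begin{proof}
Set $p=\scal{x}{u}$, $q=\scal{y}{u}$, $r=\|x\|$, and $s=\|y\|$. Since
$p\geq q>0$, we may assume that $m=r/s\in\left]0,1\right[$. Expanding squares
shows that $\|s^2x-r^2y\|=rs\|x-y\|$. Hence
\[
c(s^2p-r^2q)\leq c\,rs\|x-y\|\|u\|\leq rs(p-q),
\]
i.e., $qm(1-cm)\leq p(m-c)$. Thus $m>c$ and $p/q\geq m(1-cm)/(m-c)$. It follows
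that
\[
\ln\big(m^{2c}(p/q)^{1-c}\big)\geq
\psi(m):=(1+c)\ln m+(1-c)\ln\frac{1-cm}{m-c}.
\]
Finally, $\psi(1)=0$ and
$\psi'(m)=-c(1+c)(1-m)^2/\big(m(1-cm)(m-c)\big)\leq0$ on $\left]c,1\right]$.
Therefore $\psi(m)\geq0$.
\end{proof}

\begin{theorem}[potential and rate]\label{t:upper}
Suppose that every $F_n$ is nonexpansive and has angle at most $\theta$, and
that $x_0\in\dom g$. Set $V(x)=\|x-z\|^{2c}(g(x)-g(z))^{1-c}$. Then the
following hold for every $n\geq1$.
\begin{enumerate}
\item $V(x_n)\leq V(x_{n-1})$.
\item $\Delta_n\leq e^{1/4}\,V(x_0)\,t_n^{-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The hypotheses on the kernels will be used only through
\begin{equation}\label{e:step}
\scal{x_{k-1}-x_k}{u_k}\geq c\|x_{k-1}-x_k\|\|u_k\|\geq c\lambda_k\|u_k\|^2.
\end{equation}
We may assume that $z=0$ and $\Delta_n>0$.

(i): Set $p=\scal{x_{n-1}}{u_n}$ and $q=\scal{x_n}{u_n}$. By \eqref{e:cvx} and
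\eqref{e:step}, $p\geq q\geq\Delta_n$ and
$\Delta_{n-1}/\Delta_n\geq1+(p-q)/\Delta_n\geq p/q$. Apply Lemma~\ref{l:three}.

(ii): Set $L=1/c$ and $B=V(x_0)^L>0$, and let $1\leq k\leq n$. By (i) and
$\Delta_{k-1}\geq\Delta_k$, both $\|x_k\|^2$ and $\|x_{k-1}\|^2$ are at most
$B\Delta_k^{1-L}$. Set $\eta=c\lambda_k\Delta_k^L/B$. From \eqref{e:cvx} and
\eqref{e:step} we obtain
\[
\Delta_{k-1}-\Delta_k\geq c\lambda_k\|u_k\|^2
\geq c\lambda_k\Delta_k^2/\|x_k\|^2\geq\eta\Delta_k
\]
and
\[
\Delta_k\leq\scal{x_k}{u_k}\leq\|x_{k-1}\|\|u_k\|-c\lambda_k\|u_k\|^2
\leq\|x_{k-1}\|^2/(4c\lambda_k).
\]
The second estimate gives $\eta\leq1/4$. The first one and Bernoulli's
inequality now yield
\[
\Delta_k^{-L}-\Delta_{k-1}^{-L}\geq\Delta_k^{-L}\big(1-(1+\eta)^{-L}\big)
\geq\Delta_k^{-L}\frac{L\eta}{1+L\eta}\geq\frac{\lambda_k}{(1+L/4)B}.
\]
Summing over $k$, we get $\Delta_n^L\leq(1+L/4)B/t_n\leq e^{L/4}B/t_n$.
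\end{proof}

If $x_0\notin\dom g$, then the theorem applies to the orbit that starts at
$x_1$.

\section{\ldots\ and sharp for varying kernels}\label{s:low}

Orthogonal conjugates of a single linear kernel already produce the worst case.

\begin{theorem}\label{t:sharp}
Let $F$ be a linear kernel on $X=\ell^2$, and suppose that some unit vector $e$
makes the angle $\theta$ with $Fe$. Assume that $(\lambda_n)$ is bounded and
$t_n\to+\infty$. Then there exist orthogonal operators $U_n$, a Lipschitz convex
function $g$ minimized at $0$, and $x_0\in X$ such that the orbit with kernels
$F_n=U_nFU_n^{-1}$ satisfies
\begin{equation}
(\forall n\geq1)\quad
g(x_n)-g(0)\geq\frac{\scal{e}{Fe}}{1+c}\Big(\frac{t_1}{t_n}\Big)^{c}.
\end{equation}
\end{theorem}
\begin{proof}
We construct data for Lemma~\ref{l:interp}. Define numbers
\[
\Delta_0=1,\qquad\Delta_n=\frac{\Delta_{n-1}}{1+c\lambda_n/t_n},\qquad
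E_n=\frac{c\Delta_n}{t_n}.
\]
Then $\Delta_{n-1}-\Delta_n=\lambda_nE_n$ and $E_n\downarrow0$. For $n\geq2$ we
have $1+c\lambda_n/t_n\leq(1-\lambda_n/t_n)^{-c}=(t_n/t_{n-1})^c$. Hence
\begin{equation}\label{e:Dlow}
(\forall n\geq1)\quad\Delta_n\geq(t_1/t_n)^c/(1+c).
\end{equation}
Let $(e_j)_{j\geq0}$ be an orthonormal basis, let $\Lambda=\sup_n\lambda_n$,
let $C=(1+c)/(1-c)$, and set
\[
v_n=\sum_{j\geq n}\sqrt{E_j-E_{j+1}}\,e_j,\quad x_0=\sqrt{C\Lambda}\,e_0,\quad
x_n=x_{n-1}-\lambda_nv_n,\quad w_n=x_n+t_nv_n.
\]
Then $w_n=x_0-\sum_{1\leq j<n}t_j\sqrt{E_j-E_{j+1}}\,e_j$, so that
\begin{equation}\label{e:gram}
\scal{v_j}{v_n}=E_{\max\{j,n\}},\qquad
\scal{v_j}{w_n}=0\ \text{ if $j\geq n$},\qquad
\scal{v_j}{w_n}\leq0\ \text{ if $j<n$}.
\end{equation}
For $n\geq2$, the identity $t_{n-1}E_{n-1}=(t_n+c\lambda_n)E_n$ gives
\begin{align*}
\|w_n\|^2-\|w_{n-1}\|^2&=t_{n-1}^2(E_{n-1}-E_n)=(1+c)\lambda_nt_{n-1}E_n\\
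&=C\big(t_n^2E_n-t_{n-1}^2E_{n-1}-\lambda_n^2E_n\big).
\end{align*}
Since $\sum_k\lambda_kE_k\leq1$, it follows that
\begin{equation}\label{e:w}
\|w_n\|^2=C\Big(\Lambda+t_n^2E_n-\sum_{k=1}^n\lambda_k^2E_k\Big)\geq Ct_n^2E_n.
\end{equation}
Now set $u_n=v_n+\tau\sqrt{E_n}\,w_n/\|w_n\|$. This vector makes the angle
$\theta$ with $v_n$, and $\|u_n\|=\|v_n\|/c\leq\sqrt{E_1}/c$. By \eqref{e:w} and
$\tau\sqrt C=(1+c)/c$,
\[
\scal{x_n}{u_n}=\tau\sqrt{E_n}\|w_n\|-t_nE_n\geq t_nE_n/c=\Delta_n.
\]
By \eqref{e:gram}, $\scal{v_j}{u_n}=E_j$ if $j\geq n$, and
$\scal{v_j}{u_n}\leq E_j$ if $j<n$. Multiplying by $\lambda_j$ and summing, we
obtain $\scal{x_m-x_n}{u_n}\leq\Delta_m-\Delta_n$, both for $m>n$ and for
$m<n$. Let $g_0$ be the function furnished by Lemma~\ref{l:interp}.

Set $\alpha=\scal{e}{Fe}$. The pairs $(e,Fe)$ and $(v_n,\alpha u_n)/\|v_n\|$
have the same Gram matrix, so an orthogonal operator $U_n$ maps the first to the
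second. Then $F_n(x_{n-1}-x_n)=\lambda_n\alpha u_n$. Thus $(x_n)$ is the orbit
for $g=\alpha g_0$, and \eqref{e:Dlow} completes the proof.
\end{proof}

With $F=R_\theta$, the order in Theorem~\ref{t:upper}(ii) is therefore attained
by varying rotators.

\section{An extremal problem}\label{s:ext}

We now define the exponent that governs a fixed linear kernel.

\begin{definition}\label{d:adm}
Let $\rho\in\left]0,1\right[$ and set $a=(1-\rho)/2$. Then $\rho$ is
\emph{admissible} if there is a positive Borel measure $\nu$ on $\RR$ with
$\nu(\RR)\leq1$ such that, with
$k_\nu(y)=\int(\cos\omega y+\tau\sin\omega y)\,d\nu(\omega)$,
\begin{gather}
(\forall Y>0)\quad\int_0^Y\big(e^{ay}k_\nu(y)-e^{-\rho y}\big)\,dy\geq0,
\label{e:A1}\\
\int\frac{\tau\omega-a}{a^2+\omega^2}\,d\nu(\omega)\geq\frac1\rho.\label{e:A2}
\end{gather}
The infimum of the admissible numbers is denoted by $\rho_\theta$.
\end{definition}

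Dividing \eqref{e:A1} by $Y\downarrow0$ shows that $\nu$ is necessarily a
probability measure. Note also that the left side of \eqref{e:A2} equals
$-\int_0^\infty e^{-ay}k_\nu(-y)\,dy$.

\begin{proposition}\label{p:rho}
The number $\rho_\theta$ is admissible, and it satisfies \eqref{e:bounds}.
\end{proposition}
\begin{proof}
\emph{Step 1: Every admissible $\rho$ exceeds $c$.}
Set $M=(1/c-1)/(2a)$. The quadratic $M(a^2+\omega^2)-\tau\omega+a$ has
discriminant zero. So the integrand in \eqref{e:A2} has maximum $M$, attained
only at $\omega_0=\tau/(2M)>0$. Hence $M\geq1/\rho$, i.e., $\rho\geq c$. If
$\rho=c$, then $\nu$ is the point mass at $\omega_0$. In that case $k_\nu$ is a
nonconstant sinusoid, and the integral in \eqref{e:A1} is unbounded below,
which is absurd.

\emph{Step 2: The number $\rho=(1+\tau^2/2)^{-1/2}$ is admissible.}
Let $\mu$ be the exponential distribution on $\left[0,+\infty\right[$ with mean
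$s=\rho\tau/4$. Set $Z=a^2+2s^2$ and $d\nu=(a^2+\omega^2)\,d\mu/Z$. Then $\nu$
is a probability measure. Since $a^2+\rho a=(1-\rho^2)/4=2s^2$ and
$\rho\tau s=4s^2$, we have
\[
\tau s-a=Z/\rho,
\]
which is \eqref{e:A2} with equality. Furthermore,
$\int_0^Ye^{ay}k_\nu(y)\,dy=(e^{aY}H(Y)-H(0))/Z$, where, with $\eta=sY$,
\[
H(Y)=\re\Big[(1-i\tau)\int(a-i\omega)e^{i\omega Y}d\mu(\omega)\Big]
=\frac{a(1+\tau\eta)}{1+\eta^2}+\frac{s(2\eta-\tau+\tau\eta^2)}{(1+\eta^2)^2}.
\]
Here $H(0)=-Z/\rho$. Because $a\tau s+2s^2=(a+\rho)Z/\rho$, we obtain
\[
H(Y)\geq\frac{a(1+\tau\eta)+s(2\eta-\tau)}{(1+\eta^2)^2}
=-\frac Z\rho\cdot\frac{1-(a+\rho)Y}{(1+\eta^2)^2}
\geq-\frac Z\rho\,e^{-(a+\rho)Y}.
\]
Thus $\int_0^Ye^{ay}k_\nu(y)\,dy\geq(1-e^{-\rho Y})/\rho$, which is
\eqref{e:A1}.

\emph{Step 3: The infimum is attained.}
Take admissible numbers converging to $\rho_\theta\in\left[c,1\right[$. After
passing to a subsequence, their measures converge weak* in $C_0(\RR)^*$. The
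functions of $\omega$ that are integrated against $\nu$ in \eqref{e:A1} and
\eqref{e:A2} belong to $C_0(\RR)$, and they depend continuously on $a>0$ in the
supremum norm. So both inequalities pass to the limit. Step~1 now gives
$\rho_\theta>c$.
\end{proof}

\section{Slow orbits of the rotator}\label{s:rot}

Conditions \eqref{e:A1} and \eqref{e:A2} are analogues of \eqref{e:cvx} for a
self-similar curve. To obtain an orbit, we sample the velocity of this curve at
the arrival times of a Poisson process and regard the samples as vectors in
$L^2$. This is suggested by the classical formula that writes a linear
resolvent as an exponential average of a semigroup. It incurs no discretization
error.

\begin{theorem}\label{t:rot}
Let $\rho$ be admissible, and suppose that $X=\ell^2(\CC)$,
$F_n\equiv R_\theta$, and $\lambda_n\equiv1$. Then there exist a Lipschitz
convex function $g$ minimized at $0$ and $x_0\in X$ such that
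\begin{equation}
(\forall n\geq1)\quad g(x_n)-g(0)=\frac{c\,\Gamma(n+1-\rho)}{\rho\,n!}.
\end{equation}
In particular, $n^\rho(g(x_n)-g(0))\to c/\rho$.
\end{theorem}
\begin{proof}
Let $a$ and $\nu$ be as in Definition~\ref{d:adm}, and let $F=R_\theta/c$ be
multiplication by $1+i\tau$. Set $\chi(y)=e^{ay}k_\nu(y)-e^{-\rho y}$.
Integrating \eqref{e:A1} over the level sets of $\psi$, we see that
\begin{equation}\label{e:abel}
\int_0^\infty\psi(y)\chi(y)\,dy\geq0\quad
\text{if $\psi\geq0$ is nonincreasing and }
\int_0^\infty\psi(y)e^{ay}\,dy<+\infty.
\end{equation}

\emph{Step 1: The curve.}
For $t>0$, define $x(t)$ and $v(t)$ in $L^2(\nu;\CC)$ by
\[
x(t)(\omega)=-\frac{t^{a+i\omega}}{a+i\omega},\qquad
v(t)(\omega)=t^{a-1+i\omega}.
\]
Then $x'=-v$, $\|x(t)\|\leq t^a/a$, and $\|v(t)\|^2=t^{-1-\rho}$. Moreover,
$\scal{v(t)}{Fv(s)}=(st)^{a-1}k_\nu(\ln(t/s))$, whence
\begin{equation}\label{e:G}
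G(s,t):=\scal{v(t)}{Fv(s)}-\|v(t)\|^2=s^{-\rho}t^{-1}\chi\big(\ln(t/s)\big).
\end{equation}
Condition \eqref{e:A2} says that
\begin{equation}\label{e:starc}
\scal{x(t)}{Fv(t)}\geq t^{-\rho}/\rho.
\end{equation}

\emph{Step 2: The sequence.}
Let $\xi_0,\xi_1,\ldots$ be independent exponential random variables with mean
$1$ and joint law $\mathbb P$, and set $T_n=\xi_0+\cdots+\xi_n$. We identify $X$
with the separable complex Hilbert space $L^2(\mathbb P\otimes\nu;\CC)$. Define
\[
d_n=v(T_n)\quad(n\geq1),\qquad
\Delta_n=\frac{\EE\,T_n^{-\rho}}{\rho}=\frac{\Gamma(n+1-\rho)}{\rho\,n!}
\quad(n\geq0).
\]
Then $d_n\in X$ and
\begin{equation}\label{e:dn}
\|d_n\|^2=\EE\,T_n^{-1-\rho}=\Gamma(n-\rho)/n!=\Delta_{n-1}-\Delta_n.
\end{equation}
Set $M_n=x(T_n)-x(T_{n-1})+d_n\in X$. For $s>0$, integration by parts gives
\[
\EE\big(x(s+\xi_n)-x(s)\big)=-\int_0^\infty e^{-r}v(s+r)\,dr=-\EE\,v(s+\xi_n).
\]
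So $M_n$ has conditional mean zero given $\xi_0,\ldots,\xi_{n-1}$. In particular,
the $M_n$ are orthogonal. Since $t\mapsto\|v(t)\|$ decreases and
$\EE\xi_n^2=2$, we have $\|M_n\|\leq\sqrt2\|d_{n-1}\|+\|d_n\|$ for $n\geq2$.
By \eqref{e:dn}, $\sum_nM_n$ converges in $X$. We may thus set
\[
x_n=x(T_n)+\sum_{j>n}M_j\quad(n\geq0),\qquad u_n=Fd_n\quad(n\geq1).
\]
Then $x_{n-1}-x_n=d_n$, and $(u_n)$ is bounded.

\emph{Step 3: Verification of \eqref{e:cvx}.}
Let $m,n\geq1$. Since $M_j\perp u_n$ for $j>n$, \eqref{e:starc} yields
$\scal{x_n}{u_n}\geq\Delta_n$.

\emph{Case 1:} $m>n$. The variables $T_j-T_n$, where $n<j\leq m$, are
independent of $T_n$. Their densities add up to
$\pi(r)=e^{-r}\sum_{l=0}^{m-n-1}r^l/l!$, which is nonincreasing. By \eqref{e:dn},
\eqref{e:G}, and \eqref{e:abel},
\begin{align*}
\Delta_m-\Delta_n-\scal{x_m-x_n}{u_n}&=\sum_{j=n+1}^m\EE\,G(T_n,T_j)\\
&=\EE\Big[T_n^{-\rho}\int_0^\infty\pi\big(T_n(e^y-1)\big)\chi(y)\,dy\Big]\geq0.
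\end{align*}

\emph{Case 2:} $m<n$. The ratios $T_0/T_n,\ldots,T_{n-1}/T_n$ are independent
of $T_n$, and they are distributed as the order statistics of $n$ independent
uniform variables on $[0,1]$. The densities of those with index $j>m$ add up to
\[
\beta(r)=n\sum_{j=m+1}^{n-1}\binom{n-1}{j}r^j(1-r)^{n-1-j}.
\]
This is $n$ times a binomial tail probability, so it is nondecreasing in $r$.
The inequality $\scal{d_j-d_n}{F(d_j-d_n)}\geq0$ reads
$\|d_j\|^2-\scal{d_j}{Fd_n}\geq\EE\,G(T_j,T_n)$, and both sides vanish for
$j=n$. Therefore, again by \eqref{e:abel},
\begin{align*}
\Delta_m-\Delta_n-\scal{x_m-x_n}{u_n}
&=\sum_{j=m+1}^{n}\big(\|d_j\|^2-\scal{d_j}{Fd_n}\big)
\geq\sum_{j=m+1}^{n-1}\EE\,G(T_j,T_n)\\
&=\big(\EE\,T_n^{-1-\rho}\big)\int_0^\infty\beta(e^{-y})e^{-2ay}\chi(y)\,dy\geq0.
\end{align*}

Let $g_0$ be the function furnished by Lemma~\ref{l:interp}. Since
$R_\theta(x_{n-1}-x_n)=cu_n$, the sequence $(x_n)$ is the orbit for $g=cg_0$.
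\end{proof}

\section{Averaging an orbit}\label{s:avg}

In this section $z=0$, $t_n\to+\infty$, and $F_n\equiv F$, where
\begin{equation}\label{e:norm}
\boxed{\;(\forall x\in X)(\forall y\in X)\quad
\scal{x-y}{Fx-Fy}\geq\|x-y\|^2,\qquad c\|Fx-Fy\|\leq\|x-y\|.\;}
\end{equation}
Let $x(\cdot)$ be the piecewise affine curve with $x(t_n)=x_n$, where $t_0=0$.
On $\left]t_{n-1},t_n\right]$, set $v(t)=(x_{n-1}-x_n)/\lambda_n$ and
$u(t)=u_n$. Then $\scal{v}{u}\geq\|v\|^2$ and $c\|u\|\leq\|v\|$ pointwise.
By \eqref{e:cvx}, $\Delta_{n-1}-\Delta_n\geq\int_{t_{n-1}}^{t_n}\|v\|^2$, so
$v$ is square integrable. We call
\begin{equation}
\rho=\sup\menge{r\geq0}{\textstyle\int_1^\infty t^r\|v(t)\|^2\,dt<+\infty}
\in[0,+\infty]
\end{equation}
the \emph{decay exponent} of the orbit.

\begin{lemma}\label{l:curve}
The following hold.
\begin{enumerate}
\item If $0<s<t$, then $\scal{x(s)-x(t)}{u(s)}\geq\int_s^t\|v\|^2$.
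\item If $s\in\left]t_{n-1},t_n\right]$, then
$\scal{x(s)}{u(s)}\geq\Delta_n+\int_s^{t_n}\|v\|^2\geq\int_s^\infty\|v\|^2$.
\item If $0<r<\min\{\rho,1\}$, then $\Delta_n=O(t_n^{-r})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $s\in\left]t_{n-1},t_n\right]$. For $t\leq t_n$, use
$\scal{v}{u}\geq\|v\|^2$. For $t=t_m$ with $m>n$, add
$\scal{x_n-x_m}{u_n}\geq\Delta_n-\Delta_m\geq\int_{t_n}^{t_m}\|v\|^2$. Between
consecutive nodes, both sides are affine in $t$.

(ii): Add $\scal{x_n}{u_n}\geq\Delta_n\geq\int_{t_n}^\infty\|v\|^2$ to the case
$t=t_n$ of (i).

(iii): By Cauchy-Schwarz, $\ell_n=\int_0^{t_n}\|v\|=O(t_n^{(1-r)/2})$. For
$0<s\leq t_n$, (ii) and the monotonicity of the errors give
$c\Delta_n\leq(\|x_0\|+\ell_n)\|v(s)\|$. Integrating over $s$, we obtain
$ct_n\Delta_n\leq(\|x_0\|+\ell_n)\ell_n=O(t_n^{1-r})$.
\end{proof}

Suppose now that $\rho<1$, and set $a=(1-\rho)/2$. On $L^2(\RR;X)$, consider
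\begin{equation}
(S_\eta f)(y)=f(y+\eta)\qquad\text{and}\qquad
(Pf)(y)=\int_0^\infty e^{-a\eta}f(y-\eta)\,d\eta.
\end{equation}
These are bounded operators with Fourier multipliers $e^{i\omega\eta}$ and
$1/(a+i\omega)$.

\begin{proposition}\label{p:avg}
Suppose that $\rho<1$. Then $\rho>0$, and there are sequences $(f_j)$ and
$(h_j)$ in $L^2(\RR;X)$ with the following properties.
\begin{enumerate}
\item $\|f_j\|=1\leq\scal{f_j}{h_j}$ and $\|h_j\|\leq1/c$. If $F$ is linear,
then $h_j=Ff_j$.
\item $(\forall Y>0)$
$\liminf_j\int_0^Ye^{a\eta}\scal{S_\eta f_j}{h_j}\,d\eta\geq
\int_0^Ye^{-\rho\eta}\,d\eta$.
\item $\liminf_j\big(-\scal{Pf_j}{h_j}\big)\geq1/\rho$.
\item If $\lambda_n\equiv1$, then $\liminf_j\scal{Pf_j}{P(h_j-f_j)}\geq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $f(y)=e^{(1-a)y}v(e^y)$ and $h(y)=e^{(1-a)y}u(e^y)$ for $y>0$, and
$f(y)=h(y)=0$ for $y\leq0$. These functions are locally bounded, so $Pf$ and
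$Ph$ are defined pointwise. For $y>0$ we have
$x(1)-x(e^y)=e^{ay}(Pf)(y)$, and Lemma~\ref{l:curve}(i)\&(ii) with $s=e^y$
become
\begin{align}
\int_0^Ye^{a\eta}\scal{f(y+\eta)}{h(y)}\,d\eta
&\geq\int_0^Ye^{-\rho\eta}\|f(y+\eta)\|^2\,d\eta,\label{e:pt1}\\
\scal{e^{-ay}x(1)-(Pf)(y)}{h(y)}
&\geq\int_0^\infty e^{-\rho\eta}\|f(y+\eta)\|^2\,d\eta.\label{e:pt2}
\end{align}
The integral $\int e^{\varepsilon y}\|f(y)\|^2dy=
\int_1^\infty t^{\rho+\varepsilon}\|v(t)\|^2dt$ is finite for $\varepsilon<0$
and infinite for $\varepsilon>0$. Take $\varepsilon_j\downarrow0$ with
$0<\varepsilon_j\leq a/2$. We can then choose $y_j>0$ so large that the weight
$p_j(y)=\exp\big(\varepsilon_j(y_j-|y-y_j|)\big)$ satisfies
$j\leq\|p_jf\|<+\infty$. Set
\[
\varphi_j=p_j/\|p_jf\|,\qquad f_j=\varphi_jf,\qquad h_j=\varphi_jh.
\]
Property (i) is clear. We record two consequences of this choice.

First, $\ln\varphi_j$ is $\varepsilon_j$-Lipschitz. Hence
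$\|\varphi_jS_\eta f-S_\eta f_j\|\leq e^{\varepsilon_j|\eta|}-1$, and the same
holds for $h$ with an additional factor $1/c$. By dominated convergence,
\begin{equation}\label{e:comm}
\|\varphi_jPf-Pf_j\|\to0\qquad\text{and}\qquad\|\varphi_jPh-Ph_j\|\to0.
\end{equation}
Second, $\varphi_j(y)\leq e^{ay/2}/j$ for $y\geq0$. Thus
$e^{-ay}\varphi_j(y)\to0$ in $L^2(0,\infty)$, and $\int_0^\eta\|f_j(y)\|^2dy\to0$
for every $\eta>0$. Consequently,
\begin{equation}\label{e:mass}
\int_0^\infty\varphi_j(y)^2\|f(y+\eta)\|^2\,dy\geq
e^{-2\varepsilon_j\eta}\int_\eta^\infty\|f_j(y)\|^2\,dy\to1.
\end{equation}

(ii)\&(iii): Multiply \eqref{e:pt1} and \eqref{e:pt2} by $\varphi_j(y)^2$ and
integrate over $y>0$. By the estimates above, the left sides differ by $o(1)$
from the expressions in (ii) and (iii). By \eqref{e:mass} and Fatou's lemma,
the lower limits of the right sides are at least $\int_0^Ye^{-\rho\eta}d\eta$
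and $\int_0^\infty e^{-\rho\eta}d\eta$. Since $\scal{Pf_j}{h_j}$ is bounded,
this also shows that $\rho>0$.

(iv): Set $\alpha(s)=\int_1^sv$ and $\beta(s)=\int_1^s(u-v)$. Since $F-\Id$ is
monotone, $\scal{\alpha(n)}{\beta(n)}\geq0$ for every integer $n\geq1$. On
$\left]n-1,n\right]$, the function $\scal{\alpha}{\beta}$ is quadratic with
leading coefficient $\scal{v}{u-v}\in[0,\|v\|^2/c]$. Hence
$\scal{\alpha(s)}{\beta(s)}\geq-\|v(s)\|^2/c$ for $s>1$; that is,
\[
\scal{(Pf)(y)}{(P(h-f))(y)}\geq-e^{-2y}\|f(y)\|^2/c.
\]
Multiply by $\varphi_j(y)^2$ and integrate. The conclusion follows from
\eqref{e:comm} and $\int_0^\infty e^{-2y}\|f_j(y)\|^2dy\to0$.
\end{proof}

\section{The exponent of a fixed kernel}\label{s:fix}

We can now prove the main result. By Lemma~\ref{l:sect}, its first part covers
every linear kernel of angle at most $\theta$.

\begin{theorem}[exact exponent]\label{t:main}
The following hold.
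\begin{enumerate}
\item Let $F_n\equiv F$ be a $\theta$-sectorial linear kernel, suppose that
$t_n\to+\infty$, and let $0<r<\rho_\theta$. Then there is a constant $C$,
depending only on $F$, $(\lambda_n)$, and $r$, such that for all $g$ and $x_0$,
\begin{equation}\label{e:main}
(\forall n\geq1)\quad\Delta_n\leq C\,\|x_0-z\|^2\,t_n^{-r}.
\end{equation}
\item If $X=\ell^2(\CC)$, $F_n\equiv R_\theta$, and $\lambda_n\equiv1$, then
there are a Lipschitz convex function $g$ with a minimizer and a point $x_0$
such that $n^{\rho_\theta}\Delta_n\to c/\rho_\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii): Combine Proposition~\ref{p:rho} and Theorem~\ref{t:rot}.

(i): We first show that each orbit satisfies $\Delta_n=O(t_n^{-r})$. Translate
so that $z=0$. The iteration depends on $F$ and on the inner product only
through the bilinear form $\scal{\cdot}{F\cdot}$. Taking the symmetric part of
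this form as a new, equivalent inner product, we may assume that $F=\Id+K$,
where $K$ is skew and $\|K\|\leq\tau$. Then \eqref{e:norm} holds. Let $\rho$ be
the decay exponent of the orbit. By Lemma~\ref{l:curve}(iii), it suffices to
prove that $\rho$ is admissible whenever $\rho<1$.

Take $f_j$ from Proposition~\ref{p:avg}, and let $\widehat f_j$ be its unitary
Fourier transform. It has values in the complexification of $X$, whose inner
product we take linear in the first argument. Write
\[
\scal{\widehat f_j(\omega)}{F\widehat f_j(\omega)}
=\alpha_j(\omega)-i\tau\beta_j(\omega)
\]
with $\alpha_j$ and $\beta_j$ real. Then
$\alpha_j(\omega)=\|\widehat f_j(\omega)\|^2$ and $|\beta_j|\leq\alpha_j$.
Because $f_j$ takes values in the real space $X$, $\alpha_j$ is even and
$\beta_j$ is odd. Hence $d\nu_j=(\alpha_j+\beta_j)\,d\omega$ is a probability
measure, and Plancherel's theorem gives
\[
\scal{S_\eta f_j}{Ff_j}
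=\int\big(\alpha_j(\omega)\cos\omega\eta
+\tau\beta_j(\omega)\sin\omega\eta\big)\,d\omega=k_{\nu_j}(\eta).
\]
After passing to a subsequence, $\nu_j\to\nu$ weak* in $C_0(\RR)^*$, where
$\nu\geq0$ and $\nu(\RR)\leq1$. By Fubini's theorem and the Riemann-Lebesgue
lemma, $\int\psi k_{\nu_j}\to\int\psi k_\nu$ for every $\psi\in L^1(\RR)$.
Therefore Proposition~\ref{p:avg}(ii) yields \eqref{e:A1}, and
Proposition~\ref{p:avg}(iii) yields
$-\int_0^\infty e^{-a\eta}k_\nu(-\eta)\,d\eta\geq1/\rho$, which is
\eqref{e:A2}. So $\rho$ is admissible.

Now suppose that no constant $C$ works in \eqref{e:main}. By scaling, there are
orbits $(x_n^i)$ and indices $n_i\geq1$ with $\|x_0^i-z^i\|=1$ and
$t_{n_i}^r\Delta_{n_i}^i\geq8^i$. Lemma~\ref{l:sum} with $\alpha_i=2^{-i}$
produces a single orbit with $\sup_{n\geq1}t_n^r\Delta_n=+\infty$. Its kernel
$\bigoplus_iF$ is $\theta$-sectorial by Cauchy-Schwarz. This contradicts the
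first part of the proof.
\end{proof}

A strict gain over $\cos\theta$ persists for nonlinear kernels.

\begin{theorem}\label{t:nonlin}
There exists $r>\cos\theta$, depending only on $\theta$, with the following
property. If $F_n\equiv F$ is nonexpansive and $c$-strongly monotone, and if
$\lambda_n\equiv1$, then every orbit satisfies $\Delta_n=O(n^{-r})$.
\end{theorem}
\begin{proof}
After a translation and a division of $F$ and $g$ by $c$, we are in the setting
of Section~\ref{s:avg}. The decay exponent of a direct sum is at most that of
each summand. So, by Lemma~\ref{l:sum}, the infimum of the decay exponents of
all such orbits is attained. In view of Lemma~\ref{l:curve}(iii), it suffices to
rule out an orbit with $\rho\leq c$.

Suppose there is one, and apply Proposition~\ref{p:avg}. The operator
$U=\Id-2aP$ has the multiplier $(i\omega-a)/(i\omega+a)$, so it is an isometry.
By properties (i) and (iii),
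\[
\frac1c\geq\scal{Uf_j}{h_j}\geq\scal{f_j}{h_j}+\frac{2a}\rho-o(1)
\geq\frac1\rho-o(1).
\]
It follows that $\rho=c$, that $\scal{f_j}{h_j}\to1$, and that
$\|ch_j-Uf_j\|\to0$. Set $d\nu_j=\|\widehat f_j(\omega)\|^2d\omega$ and
$m(\omega)=2a^2/(a^2+\omega^2)$. The multiplier of $U$ has real part $1-m$, and
$1-c=2a$. Thus $\scal{f_j}{h_j}\to1$ and property (iv) become
\[
\int m\,d\nu_j\to2a\qquad\text{and}\qquad
\liminf_j\int m(2a-m)\,d\nu_j\geq0.
\]
Together they imply $\int(m-2a)^2d\nu_j\to0$. So the symmetric probability
measures $\nu_j$ concentrate at $\pm\omega_0$, where $\omega_0=\sqrt{a-a^2}>0$.
Hence there is $\phi\in\RR$ such that
\[
(\forall\eta\in\RR)\quad
c\scal{S_\eta f_j}{h_j}=\scal{S_\eta f_j}{Uf_j}+o(1)\to\cos(\omega_0\eta-\phi).
\]
Property (ii) and dominated convergence now give
$\int_0^Ye^{a\eta}\cos(\omega_0\eta-\phi)\,d\eta\geq0$ for every $Y>0$. This is
false, because $a>0$.
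\end{proof}

\section{Examples}\label{s:ex}

\begin{example}[rotators]
Let $\theta=\pi/3$ and $\lambda_n\equiv1$. The worst-case exponent is $1/2$ for
varying rotators, and it lies in $\big]1/2,\sqrt{2/5}\,\big]$ for a fixed one.
For any $\theta$, the first $n$ steps of the orbit in
Theorem~\ref{t:main}(ii) do not change if $g$ is restricted to the complex span
of $x_0,\ldots,x_n$. So $\rho_\theta$ is also the exact exponent for
dimension-free estimates on $\RR^{2d}$, where the kernel consists of $d$ copies
of the planar rotator of \cite[Example~9.1]{BWY}.
\end{example}

\begin{example}[variable metrics]
Let $0<\mu<1$, and let the $F_n$ be symmetric linear operators with spectrum in
$[\mu,1]$. Then
\[
(1+\mu)\scal{x}{F_nx}\geq\|F_nx\|^2+\mu\|x\|^2\geq2\sqrt\mu\,\|x\|\|F_nx\|.
\]
Equality holds for some $x\neq0$ when $\mu$ and $1$ are eigenvalues. By
Theorems~\ref{t:upper} and \ref{t:sharp}, the variable metric proximal point
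algorithm with unit steps, and no restriction on how the metrics change, has
the exact worst-case order $n^{-2\sqrt\mu/(1+\mu)}$.
\end{example}

\begin{example}[relative errors]
Let $\sigma=\sin\theta$, and suppose that $u_n\in\partial g(x_n)$ and
$\|u_n+x_n-x_{n-1}\|\leq\sigma\|x_n-x_{n-1}\|$. Then \eqref{e:step} holds with
$\lambda_k=1/(1+\sigma)$, so $\Delta_n=O(n^{-\sqrt{1-\sigma^2}})$. Since
$\|cR_\theta-\Id\|=\sigma$, Theorem~\ref{t:sharp} with $F=cR_\theta$ and
$\lambda_n\equiv1$ shows that this order is attained.
\end{example}

\begin{remark}
Three questions remain open. Does $\rho_\theta$ have a closed form? Does
\eqref{e:main} hold at the endpoint $r=\rho_\theta$? Finally, the supremum of the
exponents allowed in Theorem~\ref{t:nonlin} lies in
$\left]\cos\theta,\rho_\theta\right]$. Is it equal to $\rho_\theta$, or can a
nonlinear kernel be slower than the rotator?
\end{remark}

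\end{document}
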